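# What Remains of the Iterated Logarithm in Adaptive Sampling: Tight Bounds for Rule Selection with Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling selects a nearly best rule without being told the best utility $U_\star$. Fix the number of rules, the accuracy and the confidence. For any Lipschitz utility function, the geometric AdaSelect of Domingo, Gavaldà and Watanabe then needs $O(U_\star^{-2}\log\log(1/U_\star))$ random examples, and this is optimal in the worst case. We ask how far the bound can be improved if the data set may be read by quantum queries. The first factor becomes $U_\star^{-1}$. We determine the second up to a constant, in the worst case over Lipschitz utility functions of a given shape and over sufficiently large data sets with $U_\star\ge u$. For arbitrary functions it is still $\log\log(1/u)$. For monotone functions it is $\log\log\log(1/u)$, and for convex functions it is constant. We also find its order for functions with $m$ monotone pieces or $m$ convex pieces. The lower bounds hold already for two Boolean rules. The matching algorithm does not need to know $u$.

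**Keywords:** adaptive sampling, rule selection, lower bounds, iterated logarithm, quantum query complexity

## 1. Introduction

A sampling algorithm has to decide how much data to read, and the right amount usually depends on the quantity it is trying to find. Domingo et al. (2002) isolated this difficulty in their *General Rule Selection* problem. Each of $n$ rules has an average score $p_h$ on a large data set. Its utility is $U(h)=F(p_h)$, where $F$ is a given Lipschitz function. The task is to find a rule whose utility is at least $1-\epsilon$ times the best utility $U_\star$, with confidence $1-\delta$. For fixed $n$, $\epsilon$ and $\delta$, the geometric version of their algorithm AdaSelect uses

$$O\big(U_\star^{-2}\cdot\log\log(1/U_\star)\big)$$

examples, whatever $F$ is.

The first factor is the cost of measuring an average to within $U_\star$. The second is the cost of not knowing $U_\star$ beforehand. With random examples both are necessary, already for $F(y)=\max(y-1/2,0)$, the advantage over random guessing that is used in boosting. This is the lower bound of Farrell (1964) for deciding the sign of a small bias. An improvement in order must therefore come from stronger access to the data.

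The natural candidate is a quantum query, which reads examples in superposition. Measuring an average to within $U_\star$ then takes $\Theta(1/U_\star)$ queries (Brassard et al., 2002; Nayak and Wu, 1999). We call the factor that multiplies $1/U_\star$ the *overhead* of an algorithm. An algorithm that is told $U_\star$ has constant overhead. Putting quantum estimates into the geometric AdaSelect gives overhead $O(\log\log(1/U_\star))$.

In this paper we find where the truth lies between these two bounds. It depends on the shape of $F$, as Table 1 shows. Throughout, $\mathrm{LL}(z)=\ln\ln(z+16)$.

*Table 1.* Order of the optimal overhead, for fixed $n\ge2$, $\epsilon\le1/2$ and $\delta\le0.1$ and small $u$. Each entry is the worst case over the class and over sufficiently large data sets with $U_\star\ge u$.

| Class of 1-Lipschitz functions $F$ | Overhead |
|---|---|
| arbitrary | $\log\log(1/u)$ |
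| monotone | $\log\log\log(1/u)$ |
| convex | $1$ |
| at most $m$ monotone pieces | $\mathrm{LL}(\min\{m\ln(1/u),\,1/u\})$ |
| at most $m$ convex pieces | $\mathrm{LL}(\min\{m,\,1/u\})$ |

The first row says that, at the level of generality of AdaSelect, even quantum queries do not remove the iterated logarithm. The second row is less expected. All monotone increasing utilities are maximized by the rule with the largest average, so they differ only in when the algorithm may stop. Yet one of them forces an unbounded overhead, and the worst possible overhead is exactly a triple logarithm.

Later work on classical adaptive sampling has exploited small variances (Mnih et al., 2008) and correlations between rules (Saad et al., 2023). Farrell's lower bound has been refined and carried over to other problems (Chen and Li, 2015; Narayanan et al., 2024).

On the quantum side, Brassard et al. (2002) estimate a probability with relative error at no extra cost for not knowing its size. They rely on the fact that an event of probability zero is never observed. Wang et al. (2021) select the best of several arms with unknown gaps, optimally up to logarithmic factors, and Morelli et al. (2026) study sequential tests for a continuous quantum parameter. Whether logarithmic factors are needed when quantum subroutines are combined depends on the problem. Belovs et al. (2024) remove them from the composition of bounded-error algorithms, whereas Ambainis et al. (2023) show that search with unknown checking times is strictly harder than search with known ones. For the cost of not knowing the precision to which an average is needed, we know of no earlier quantum lower bound above a constant factor.

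The next section explains the results informally. Section 3 states the problem, gives the algorithm, and proves its reliability and complexity. Section 4 proves the lower bounds. Section 5 applies both to two related problems, and Section 6 lists what is left open.

## 2. Why the shape of the utility matters

Consider one rule with average $p$, and an algorithm that works in stages. At stage $j$ it measures $p$ to within $2^{-j}$ and stops if $F(p)$ appears to be well above $2^{-j}$. If $F(p)$ is tiny but $F$ rises steeply near $p$, each of many stages has some chance of a false alarm. To survive $k$ such stages we must reduce that chance to about $1/k$, which multiplies the cost by $\log k$. Taking $k=\log(1/U_\star)$ gives the iterated logarithm.

Quantum queries allow something that random examples do not. For any number $a$, we can test whether $p=a$ so that the probability of answering "different" at stage $j$ is $O(4^j(p-a)^2)$. A good guess $a$ of the location of $p$ therefore suppresses false alarms at all scales much coarser than $|p-a|$. Only the stages at which the guess is poor need to be paid for.

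Our algorithm draws its guesses from a weighted set of candidates, favoring those near its current estimate. Whenever a poor guess is likely, a constant fraction of the nearby weight is left behind at the next scale. With $B$ candidates this can happen only about $\log B$ times, so the overhead is $\log\log B$. For a monotone function, the candidates are the $\log(1/u)$ points at which $F$ crosses a power of two. This gives the triple logarithm.

The lower bound shows that no algorithm can guess much better. A stopping probability is a polynomial in $p$, and a small overhead keeps it from being tiny at many nearby places. We offer the algorithm too many places, move to one it has not protected, and repeat at a finer scale. The hard utility functions encode the tree of all these moves.

## 3. The adaptive algorithm

### 3.1. Rule selection with quantum queries

Let $X$ be a data set of $N$ examples and $H$ a set of $n$ rules. Rule $h$ has a score $y_{h,x}\in[0,1]$ on example $x$, given with finitely many bits. Let $p_h$ be the average of these scores over $X$. A *utility function* is a 1-Lipschitz function $F:[0,1]\to[0,1]$. We put $U(h)=F(p_h)$ and $U_\star=\max_hU(h)$.

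**General rule selection**
**Given:** $X$, $H$, $F$, and $\epsilon\in(0,1)$, $\delta\in(0,1/2]$.
**Goal:** With probability at least $1-\delta$, output a *good* rule, that is, one with $U(h)\ge(1-\epsilon)U_\star$.

*Remark 1 (Access to the data).* A query is the unitary map $|x,z\rangle\mapsto|x,\,z\oplus(y_{h,x})_{h\in H}\rangle$. Drawing a random example is a special case. Between queries the algorithm may compute and measure freely, and it decides from the outcomes whether to halt. We write $\tau$ for the number of queries it makes.

*Remark 2 (Condition on $F$).* Other score ranges and Lipschitz constants are handled by rescaling. If $F$ takes negative values and $U_\star>0$, replacing $F$ by $\max(F,0)$ does not change the good rules. We say that $F$ has $m$ monotone (or convex) pieces if $[0,1]$ can be cut into $m$ intervals on each of which $F$ is monotone (or convex).

**Definition 1.** An algorithm has *overhead $\Lambda$ down to $u$* if, on every data set with $U_\star\ge u$, with probability at least $1-\delta$ it outputs a good rule after at most $\Lambda/U_\star$ queries.

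### 3.2. Selection with a guide

We first describe the weighted set of candidates. Let $r_j=2^{-j}$ for $j\ge1$, and let $K(x)=1/(1+x^2)$. For a probability measure $\mu$ on $[0,1]$, the weight near $y$ at scale $r_j$ is

$$M_j(y)=\int K\big((a-y)/r_j\big)\,\mu(da).$$

**Definition 2.** A *guide* for $F$ is a probability measure $\mu$ on $[0,1]$, together with a nondecreasing sequence $G_j\ge1$, such that

$$1+\ln\frac1{M_j(y)}\le G_j\,\frac{|z-y|}{r_j}\qquad\text{whenever } F(y)\le r_j\text{ and }F(z)\ge6r_j. \tag{1}$$

The algorithm uses two quantum subroutines, both built from standard tools.

**Lemma 3.** *Let $h\in H$, $0<r\le1$, $a\in[0,1]$, and let $L\ge1$ be an integer.*

(a) *A procedure* Est$(h,r,L)$ *makes $O(L/r)$ queries and returns $\hat p\in[0,1]$ with $\Pr\{|\hat p-p_h|>xr\}\le(4x)^{-L}$ for all $x\ge1$.*

(b) *A procedure* Diff$(h,a,r)$ *makes $O(1/r)$ queries and answers "different" with probability at most $9(p_h-a)^2/r^2$. If $|p_h-a|\ge r$, this probability is at least $1/4$.*

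**Proof:** (a) Amplitude estimation (Brassard et al., 2002, Theorem 12) makes $O(T)$ queries and returns an estimate in $[0,1]$. For each integer $k\ge2$, its error is at most $\pi k/T+(\pi k/T)^2$ except with probability at most $1/(2(k-1))$. Since the error never exceeds 1, this error bound may be replaced by $2\pi k/T$.

Take $T=\lceil20\pi/r\rceil$ and $k=\lceil8x\rceil+1\le10x$. The error then exceeds $xr$ with probability at most $1/(16x)$. For the median of $2L-1$ runs, this probability is at most $4^L(16x)^{-L}$.

(b) We use the interference of Deutsch and Jozsa (1992). Prepare the uniform superposition over $x$ and query it. Rotate an extra qubit so that its amplitude on $|0\rangle$ is $(y_{h,x}-a)/2$. Then undo the query and the preparation. The all-zero state now has amplitude $(p_h-a)/2$.

Write $\sin\varphi=|p_h-a|/2$ with $0\le\varphi\le\pi/6$, and let $T=\lceil2/r\rceil\le3/r$. Apply $i$ rounds of amplitude amplification, with $i$ uniform in $\{0,\dots,T-1\}$. Answer "different" if the all-zero state is observed. Given $i$, this has probability $\sin^2((2i+1)\varphi)\le T^2(p_h-a)^2$.

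For $\varphi>0$ the average over $i$ is $\frac12-\frac{\sin4T\varphi}{4T\sin2\varphi}$ (Boyer et al., 1998). If $|p_h-a|\ge r$, then $\sin2\varphi\ge r/2$, so the average is at least $1/4$. □

Let Pick$(r)$ run Est$(h,r,\lceil\log_4(4n/\delta)\rceil)$ for every $h$ and return a rule with the largest $F(\hat p)$. It makes $O(n\ln(n/\delta)/r)$ queries. With probability at least $1-\delta/4$, the returned rule has utility at least $U_\star-2r$.

Put $\ell=\lceil4\ln(8/\delta)\rceil$. Let $L_j$ be the least integer with $L_j\ge8$ and $4^{L_j}\ge6000\,n\ell G_j^2/\delta$. Figure 1 gives the algorithm.

```
Algorithm GuidedSelect
  for j = 1, 2, ... do
    h ← Pick(r_j)
    if Certify(h, j) accepts then output Pick(ε r_j / 2) and halt

Procedure Certify(h, j)
  p̂ ← Est(h, r_j, L_j)
  if F(p̂) < 6 r_j then reject
  draw a with density K((a − p̂)/r_j) / M_j(p̂) with respect to μ
  if F(a) ≥ 2 r_j then accept
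  run Diff(h, a, r_j) ℓ times
  accept if some run answers "different", and reject otherwise
```

*Figure 1.* The algorithm GuidedSelect.

The next lemma bounds the false alarms of all stages together. Its potential argument is a continuous relative of the halving argument for mistake bounds (see Littlestone, 1988).

**Lemma 4.** *For every rule $h$,*

$$\sum_{j:\ U(h)\le r_j}\Pr\{\mathrm{Certify}(h,j)\text{ accepts}\}\le\frac{\delta}{4n}.$$

**Proof:** Write $p=p_h$ and $\lambda_j=\ln(1/M_j(p))\ge0$. Since $K(x)/4\le K(2x)\le K(x)$, we have $0\le\lambda_{j+1}-\lambda_j\le\ln4$.

Fix $j$ with $F(p)\le r_j$, and write $r=r_j$ and $L=L_j$. If $F<6r$ everywhere, Certify always rejects. Otherwise let $Rr$ be the distance from $p$ to the set $\{F\ge6r\}$. The Lipschitz condition gives $R\ge5$.

First condition on the guess $a$, and let $x=(a-p)/r$. If $F(a)\ge2r$, then $|x|\ge1$. If not, Lemma 3(b) applies. In both cases the probability of acceptance is at most $9\ell\min(1,x^2)$. Also

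$$1-\frac{K(2x)}{K(x)}=\frac{3x^2}{1+4x^2}\ge\frac35\min(1,x^2).$$

So the probability of acceptance is at most $15\ell\,(1-K(2x)/K(x))$.

Next condition only on $\hat p$, and let $w=|\hat p-p|/r$. For all real $x,x'$ we have $K(x')\le2(1+(x-x')^2)K(x)$. Apply this to the numerator and the denominator of the density of $a$. That density is then at most $4(1+w^2)^2K(x)/M_j(p)$. Integrating over $a$,

$$\Pr\{\text{accept}\mid\hat p\}\le60\ell(1+w^2)^2\Big(1-\frac{M_{j+1}(p)}{M_j(p)}\Big)\le60\ell(1+w^2)^2(\lambda_{j+1}-\lambda_j).$$

Acceptance requires $F(\hat p)\ge6r$, and hence $w\ge R$. In that case $(1+w^2)^2\le4w^4$. By Lemma 3(a) and $L\ge8$,

$$\mathrm E[w^4;\,w\ge R]\le R^4(4R)^{-L}+\int_R^\infty4t^3(4t)^{-L}\,dt\le2\cdot4^{-L}R^{-2}.$$

Condition (1) gives $R^{-2}\le G_j^2/(1+\lambda_j)^2$. We also have $1+\lambda_{j+1}\le3(1+\lambda_j)$. Therefore

$$\Pr\{\text{accept}\}\le480\,\ell\,4^{-L}G_j^2\,\frac{\lambda_{j+1}-\lambda_j}{(1+\lambda_j)^2}\le\frac{\delta}{4n}\Big(\frac1{1+\lambda_j}-\frac1{1+\lambda_{j+1}}\Big).$$

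The differences in parentheses are nonnegative and their sum over all $j$ is at most 1. □

We now prove the reliability of the algorithm, and then bound its cost.

**Theorem 5.** *Given a guide for $F$,* GuidedSelect *outputs a rule that is not good with probability at most $\delta/2$.*

**Proof:** Each call of Certify uses fresh randomness. Sum Lemma 4 over the rules. With probability at least $1-\delta/4$, no stage $j$ accepts a rule with $U(h)\le r_j$. In that case, if the algorithm halts at stage $j$, then $U_\star>r_j$. Except with a further probability $\delta/4$, the last call of Pick returns a rule of utility at least $U_\star-\epsilon r_j\ge(1-\epsilon)U_\star$. □

**Theorem 6.** *Let $U_\star>0$ and $J=\lceil\log_2(10/U_\star)\rceil$. With probability at least $1-\delta/2$,* GuidedSelect *halts after*

$$O\Big(\frac1{U_\star}\Big(\frac{n\ln(n/\delta)}{\epsilon}+\ln G_J\Big)\Big)$$

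*queries.*

**Proof:** We have $U_\star/20<r_J\le U_\star/10$. Suppose that stage $J$ is reached. With probability at least $1-\delta/4$, Pick returns a rule $h$ with $U(h)\ge8r_J$. For such a rule, $F(\hat p)\ge7r_J$ except with probability $4^{-L_J}\le\delta/8$.

If the guess has $F(a)\ge2r_J$, Certify accepts. Otherwise $|p_h-a|\ge6r_J$, and it accepts except with probability $(3/4)^\ell\le\delta/8$. So the algorithm halts by stage $J$ with probability at least $1-\delta/2$.

A stage $j\le J$ costs $O((n\ln(n/\delta)+\ln G_J)/r_j)$ queries, and these bounds form a geometric series. The last call of Pick costs $O(n\ln(n/\delta)/(\epsilon r_J))$. □

The first term in Theorem 6 is what Pick would cost if $U_\star$ were known. The second is the cost of adapting. It is not multiplied by any function of $n$, $\epsilon$ or $\delta$.

### 3.3. Some guides

**Theorem 7.** *Fix $n$, $\epsilon$ and $\delta$. For every utility function $F$ in one of the classes of Table 1, there is a guide with which* GuidedSelect *has overhead of at most the listed order down to $u$, for all small $u$ simultaneously. The constant does not depend on $F$, $m$ or $N$.*

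**Proof:** It suffices to check (1) when $z$ is a point of $\{F\ge6r_j\}$ nearest to $y$. Write $r=r_j$ and $|z-y|=Rr$, so that $R\ge5$. Any mass that we do not assign below is placed arbitrarily.

*Arbitrary $F$.* Let $\mu$ be uniform. Then $M_j(y)\ge r/2$, so we may take $G_j=j+2$.

*$m$ monotone pieces.* The set $\{F\ge6r_j\}$ has at most $m$ boundary points relative to $[0,1]$, and $z$ is one of them. For every $j$, give each of these points mass $1/(mj(j+1))$. Then $M_j(y)\ge1/(mj(j+1)(1+R^2))$. Since $\ln(1+R^2)\le R$, we may take $G_j=2+\ln(mj(j+1))$.

*$m$ convex pieces.* Give each of the $m-1$ breakpoints mass $1/(2m)$. For each piece, each $i\ge1$ and each sign, give mass $2^{-i}/(4m)$ to a minimizer of $F(x)\pm2^{-i}x$ on that piece.

We claim that some point within $2Rr$ of $y$ has mass at least $1/(8mR)$. This is clear if there is a breakpoint between $y$ and $z$. Otherwise they lie in one piece, and by symmetry we may assume $z>y$. Choose $\sigma=2^{-i}\in(1/(2R),1/R]$, and let $b$ be the chosen minimizer of $F(x)-\sigma x$ on that piece.

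This convex function is larger at $z$ than at $y$, by at least $5r-\sigma Rr>0$. Hence $b<z$. By minimality, $\sigma(y-b)\le F(y)-F(b)\le r$, so $b\ge y-2Rr$. This proves the claim. It follows that $M_j(y)\ge1/(40mR^3)$, and we may take $G_j=3+\ln m$.

Finally, the average of two guides with sequences $G_j$ and $G_j'$ is a guide with sequence $1+\min(G_j,G_j')$. Average each of the last two guides with the uniform one. Theorems 5 and 6 then give the bounds in Table 1, because $J=O(\log(1/u))$ when $U_\star\ge u$. □

## 4. The lower bounds

In this section $n\ge2$, $\epsilon\le1/2$, $\delta\le0.1$ and $N\ge5000/u^2$. We consider an algorithm that has overhead $\Lambda$ down to $u$ on data sets of size $N$ with scores in $\{0,1\}$. It may depend on $F$, $u$ and $N$.

As in the classical arguments (Farrell, 1964; Chen and Li, 2015), we look for one input on which the algorithm halts too often in each of many disjoint time windows. Classically that input can be named in advance. Here it has to be chosen against the algorithm, one scale at a time. At each scale we extrapolate a polynomial, as in lower bounds for quantum algorithms with small error (Buhrman et al., 1999; Mande and de Wolf, 2023).

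### 4.1. Some remarks on stopping probabilities

Let $\mathcal D(p,q)$ be the following random data set. Each score of $h_1$ is 1 with probability $p$, and each score of $h_2$ is 1 with probability $q$, all independently. The other rules are copies of $h_2$.

Consider an event that specifies the output and a set of halting times, all at most $T$. Each query reads two random bits, so the amplitudes after $T$ queries have degree at most $2T$ in these bits. The probability of the event has degree at most $4T$ (Beals et al., 2001). Averaged over $\mathcal D(p,q)$, it is a polynomial in $(p,q)$ of total degree at most $4T$, with values in $[0,1]$ on the unit square.

We need two facts about a polynomial $P$ of degree at most $D$ with $|P|\le1$ on $[0,1]$. For real $y\in[1/4,3/4]$ and complex $z$ with $|z-1/2|\le1/4$,

$$|P'(y)|\le3D,\qquad|P(z)|\le e^{3D|z-y|}. \tag{2}$$

To see this, substitute $z=(1+\sin\varphi)/2$. We obtain a trigonometric polynomial of degree at most $D$ that is bounded by 1 on the real axis. By Bernstein's inequalities (see Borwein and Erdélyi, 1995), its derivative on the real axis is at most $D$, and its modulus everywhere is at most $e^{D|\mathrm{Im}\,\varphi|}$. Both facts follow because $|d\varphi/dz|\le3$ on the disc.

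We say that $F$ has a *ramp of scale $r$ at $b$* if $[b,b+4r]\subseteq[1/4,3/4]$ and

$$t\le F(b+t)\le t+r/10\qquad\text{for }0\le t\le4r.$$

For a scale $r$, define

$$P_r(y)=\Pr_{\mathcal D(y,y)}\Big\{\frac1{400r}<\tau\le\frac{2\Lambda}r\Big\}.$$

This is a polynomial in $y$ of degree at most $8\Lambda/r$.

**Lemma 8.** *If $F$ has a ramp of scale $r\ge3u$ at $b$, then $P_r(b+r)\ge0.49$. In particular, $\Lambda>1/800$.*

**Proof:** Let $x=b+r$ and $x'=b+4r$. Call a data set drawn from $\mathcal D(p,q)$ *typical* if its two averages are within $r/10$ of $p$ and $q$. By Chebyshev's inequality this fails with probability at most $50/(Nr^2)\le0.01$. On a typical data set, a rule generated with parameter $x$ has utility in $[0.9r,1.2r]$. A rule generated with parameter $x'$ has utility at least $3.9r$.

Put $T=1/(400r)$. Let $Q(p,q)$ be the probability, under $\mathcal D(p,q)$, of halting within $T$ queries with an output other than $h_1$. On a typical data set from $\mathcal D(x',x)$ only $h_1$ is good, so $Q(x',x)\le0.11$. By (2),

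$$Q(x,x)\le0.11+3\cdot4T\cdot3r=0.2.$$

Comparing with $\mathcal D(x,x')$ in the same way, the probability under $\mathcal D(x,x)$ of halting within $T$ queries with output $h_1$ is at most $0.2$.

Thus $\Pr\{\tau\le T\}\le0.4$ under $\mathcal D(x,x)$. A typical data set from this distribution has $U_\star\ge0.9r\ge u$, so $\Pr\{\tau\le2\Lambda/r\}\ge0.89$. Subtracting gives the first claim. The second holds because the time window cannot be empty. □

### 4.2. Trees of ramps

Fix an integer $s\ge10$, and put $k_s=20^s$ and $\rho_s=k_s^{-2}$. Let $\mathcal T_s$ be the complete $s$-ary tree of depth $k_s$. It has at most $s^{k_s+1}$ nodes.

A *layout* of $\mathcal T_s$ gives each node $v$ a scale $r_v>0$. The root must have scale at most $\rho_s$, and each child of $v$ must have scale at most $\rho_sr_v$. The scales determine a position $a_v$ for each node:

- The root has position $1/2+10r_{\rm root}$.
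- The children of $v$ have positions $a_v+ir_v/s$, for $i=0,\dots,s-1$.

Let $I_v=[a_v,a_v+10r_v]$. Since $10\rho_s<1/s$, the intervals of the children of $v$ are disjoint and lie in $[a_v,a_v+r_v]$. We say that $F$ *fits* the layout if, for every node $v$, it has a ramp of scale $r_v$ at $a_v+2r_v$.

**Lemma 9.** *If $F$ fits a layout of $\mathcal T_s$ in which all scales are at least $3u$, then $\Lambda>s/288$.*

**Proof:** Suppose that $\Lambda\le s/288$, and write $k=k_s$. We first show that every internal node $v$ has a child $v'$ such that

$$P_{r_v}(y)>1/k\qquad\text{for all }y\in I_{v'}. \tag{3}$$

Write $r=r_v$, $P=P_r$ and $x=a_v+3r$. By Lemma 8, $P(x)\ge0.49$. The degree $D$ of $P$ satisfies $Dr\le8\Lambda\le s/36$.

Interpolate $P$ at the positions $y_i=a_v+ir/s$ of the children. For some $\xi\in[a_v,x]$,

$$P(x)=\sum_{i=0}^{s-1}P(y_i)\prod_{i'\ne i}\frac{x-y_{i'}}{y_i-y_{i'}}+\frac{P^{(s)}(\xi)}{s!}\prod_{i=0}^{s-1}(x-y_i).$$

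By (2), $|P|\le e^{36Dr}\le e^s$ on the circle of radius $12r$ about $\xi$. By Cauchy's estimate, the last term has absolute value at most

$$e^s(12r)^{-s}(3r)^s=(e/4)^s<0.03.$$

The absolute values of the coefficients of the $P(y_i)$ add up to at most

$$\sum_{i=0}^{s-1}\frac{(3s)^{s-1}}{i!\,(s-1-i)!}=\frac{6^{s-1}s^s}{s!}\le\frac{(6e)^s}6\le\frac k6.$$

Hence $P(y_i)\ge0.46\cdot6/k>2/k$ for some $i$. Let $v'$ be the child at $y_i$. By (2), $P$ varies on $I_{v'}$ by at most $3D\cdot10\rho_sr\le s/k^2<1/k$. This proves (3).

Start at the root and apply (3) repeatedly. We get a path $v_0,\dots,v_k$ whose intervals are nested. For any $y\in I_{v_k}$,

$$\sum_{i=0}^{k-1}P_{r_{v_i}}(y)>1.$$

On the other hand, $800\Lambda\rho_s\le1$, so $2\Lambda/r_{v_i}\le1/(400r_{v_{i+1}})$. The $k$ time windows are therefore disjoint. The sum is a sum of probabilities of disjoint events under the single distribution $\mathcal D(y,y)$, which is a contradiction. □

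### 4.3. The hard utility functions

It remains to find functions that fit large trees. If $F$ may oscillate, all nodes of one depth can share a scale. If $F$ is monotone, our construction gives every node a scale of its own. This is the source of the third logarithm.

**Theorem 10.** *There are absolute constants $c,u_0>0$ and utility functions $F_{\rm mon}$, $F_\infty$ and $F_1,F_2,\dots$ with the following properties. The function $F_{\rm mon}$ is nondecreasing. The function $F_m$ has at most $m$ monotone pieces and at most $m$ convex pieces.*

*Let $n\ge2$, $\epsilon\le1/2$, $\delta\le0.1$, $u\le u_0$ and $N\ge5000/u^2$. If an algorithm has overhead $\Lambda$ down to $u$ on Boolean data sets of size $N$, then*

(a) $\Lambda\ge c\,\mathrm{LL}(\ln(1/u))$ *if $F=F_{\rm mon}$;*

(b) $\Lambda\ge c\,\mathrm{LL}(1/u)$ *if $F=F_\infty$;*

(c) $\Lambda\ge c\,\mathrm{LL}(\min\{m,1/u\})$ *if $F=F_m$.*

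**Proof:** Below, $C$ denotes a sufficiently large absolute constant.

(a) List the nodes of $\mathcal T_{10}$, then those of $\mathcal T_{11}$, and so on. Within each tree, list a node first and then the subtrees of its children, from right to left. Give the first node scale $\rho_{10}$. Give each later node $\rho_s$ times the scale of its predecessor in the list, where $\mathcal T_s$ is the tree containing that later node. This is a layout of every tree. The intervals of the roots are disjoint and move to the left as $s$ grows.

The intervals $[a_v+2r_v,a_v+6r_v]$ are disjoint, and they occur from right to left in the order of the list. Let $F_{\rm mon}(y)$ be the length of the part of their union that lies in $[0,y]$. This function is nondecreasing and 1-Lipschitz, and it has slope 1 on each of the intervals. Moreover,

$$F_{\rm mon}(a_v+2r_v)=4\sum_{v'\text{ after }v}r_{v'}\le8\rho_{10}r_v\le r_v/10.$$

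So $F_{\rm mon}$ fits every tree.

Every scale $r$ in $\mathcal T_s$ satisfies

$$\ln(1/r)\le s\cdot s^{k_s+1}\cdot2\ln k_s\le\exp(\exp(Cs)).$$

Let $s$ be the largest integer for which all scales of $\mathcal T_s$ are at least $3u$. It exists if $u_0$ is small enough. By maximality, $\ln(1/(3u))\le\exp(\exp(C(s+1)))$. Hence $s=\Omega(\mathrm{LL}(\ln(1/u)))$, and Lemma 9 gives (a).

(b) Give the root of $\mathcal T_{10}$ scale $\rho_{10}$. In $\mathcal T_s$, give each child $\rho_s$ times the scale of its parent. For $s>10$, give the root of $\mathcal T_s$ scale $\rho_s$ times that of the leaves of $\mathcal T_{s-1}$.

The intervals $B_v=[a_v+2r_v,a_v+10r_v]$ are disjoint. On each $B_v$, let $F_\infty$ be the distance to the nearer endpoint of $B_v$. Let it be zero elsewhere. This function is 1-Lipschitz and fits every tree.

Now every scale $r$ in $\mathcal T_s$ satisfies

$$\ln(1/r)\le s(k_s+1)\cdot2\ln k_s\le\exp(Cs).$$

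Choosing $s$ as before gives $s=\Omega(\mathrm{LL}(1/u))$, and Lemma 9 gives (b).

(c) In the definition of $F_\infty$, keep only the intervals $B_v$ that belong to $\mathcal T_{10},\dots,\mathcal T_s$. The result is piecewise linear with at most $\exp(\exp(Cs))$ pieces. Let $F_m$ be this function for the largest $s$ that gives at most $m$ pieces. Then $s=\Omega(\mathrm{LL}(m))$. Apply Lemma 9 with the smaller of this value and the value of $s$ in (b).

If there is no such $s$, then $m$ is bounded by a constant. In that case take $F_m(y)=\max(y-1/2,0)$, which is monotone and convex. It has a ramp of scale $3u$ at $1/2$, so Lemma 8 gives $\Lambda>1/800$. □

Theorem 10 matches Theorem 7 in every row of Table 1. Only the row for $m$ monotone pieces needs a comment. Both $F_{\rm mon}$ and $F_m$ belong to that class, and

$$\min\{m\ln(1/u),1/u\}\le\big(\max\{\ln(1/u),\ \min\{m,1/u\}\}\big)^2.$$

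So one of (a) and (c) gives the stated order.

## 5. Other applications

The same bounds govern two problems about a single average $p$.

*Estimating a utility.* The task is to estimate $F(p)$ with relative error $\epsilon$. A booster needs such an estimate to weight the rule it has selected.

*Support levels.* For association rules, Domingo et al. (2002) take as utility the distance from a support to the minimum support. Suppose instead that $m$ thresholds in $[0,1]$ are given. The task is to name the interval between thresholds that contains $p$. Here we let $F(p)$ be the distance from $p$ to the nearest threshold.

For both problems we define overhead as in Definition 1, with $F(p)$ in place of $U_\star$.

**Corollary 11.** *Fix $\epsilon\le1/2$ and $\delta\le0.1$, and let $u\le u_0$ and $N\ge5000/u^2$. The optimal overhead for estimating a utility is given by Table 1. For support levels it is $\Theta(\mathrm{LL}(\min\{m,1/u\}))$, in the worst case over sets of at most $m$ thresholds.*

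**Proof:** Run GuidedSelect with one rule. When stage $j$ accepts, estimate $p$ to within $\epsilon r_j$ with confidence $1-\delta/4$. If $F(p)>r_j$, such an estimate solves either problem. The distance to the nearest of $m$ thresholds has $m$ convex pieces. So the upper bounds follow as in Section 3.

In Section 4, only the proof of Lemma 8 uses the form of the output, namely to show that $\Pr\{\tau\le T\}\le0.4$ at the parameter $x=b+r$. It suffices to find a parameter $x'$ within $3r$ of $x$ such that typical data sets for $x'$ have utility at least $u$, and no answer is correct on typical data sets for both. Indeed, under $x$, halting within $T$ queries with an answer that is correct for some typical data set of $x$ then has probability at most $0.11+0.09$, by (2). Giving any other answer has probability at most $0.11$.

For estimation take $x'=b+4r$. Correct answers are at most $1.8r$ for $x$ and at least $1.95r$ for $x'$.

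For support levels, take as thresholds the endpoints of the intervals $B_v$ used for $F_m$, or the single threshold $1/2$ when $m$ is small. The distance function has the same ramps as those used in Theorem 10(c). Take $x'=b-r/2$. It lies on the other side of the threshold $b$, at distance at least $r/2$ from every threshold. Its typical data sets therefore have utility at least $0.4r\ge u$ and a different answer. □

## 6. Concluding remarks

For general Lipschitz utilities, quantum queries improve the sample size of AdaSelect by one factor of $1/U_\star$ and, in the worst case, by no more. The cost of adapting can be reduced when the utility function is simple. For the classes studied here it is the iterated logarithm of the number of places the algorithm must be prepared to guess.

Three limitations remain. Our bounds are tight for classes of functions, and we have not determined the overhead of each individual $F$. The hard functions are built for the proof, and we do not suggest that they occur in practice. Finally, we have not optimized the dependence on $n$. The factor $n$ in Theorem 6 comes only from Pick, which can be replaced by any faster selector of fixed accuracy.
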